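\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\T{\mathbb{T}}
\def\DD{\overline{\mathbb{D}}}
\def\sW{\mathcal{W}}
\def\sS{\mathcal{S}}
\def\sE{\mathcal{E}}
\def\sD{\mathcal{D}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cov}{cov}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\diamondsuit$}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Inefficiency and convergence of stationary Kyle models\\ with multiple insiders}

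\ \\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{verse}{\sc Abstract}:
Chau and Vayanos (2008) show that a single insider with a continuing flow of private news makes the market strong-form efficient as trading becomes continuous. We show that competition overturns this conclusion in the stationary Gaussian model with two or more insiders whose signals are mean reverting, exchangeable, and imperfectly correlated. First, in every stable stationary linear equilibrium, the pricing error exceeds an explicit positive constant that does not depend on the trading frequency. Second, symmetric equilibria of this kind without price manipulation exist, and they all have the same continuous-time limit. In the limit, the insiders' holdings have local Hurst index $1$, $3/4$, or $1/2$ according to whether the correlation is negative, zero, or positive.
\end{verse}

\section{Introduction}

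In Kyle (1985), one insider receives one signal before trading begins. Holden and Subrahmanyam (1992) show that several insiders who share this signal reveal it immediately when trading is frequent. In Foster and Viswanathan (1996) and Back, Cao, and Willard (2000), the insiders have different signals and end up in a waiting game. Choi and Larsen (2026) prove that the discrete-time equilibrium of the former paper exists and converges to the continuous-time equilibrium of the latter. They also note that such convergence cannot be taken for granted. Their example is Caldentey and Stacchetti (2010), where a single insider keeps receiving news.

This paper asks what happens when \emph{competing} insiders keep receiving news. For a single insider in steady state, Chau and Vayanos (2008) show that the pricing error vanishes in the continuous-time limit. One might expect more insiders to speed this up, because fresh news leaves no time for a waiting game. We prove the opposite. Our setting is stationary, with Gaussian mean-reverting signals that are exchangeable and imperfectly correlated, and we give three results.

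First, no stable stationary linear equilibrium is close to strong-form efficient, whether it is symmetric or not and however frequent the trading is (Theorem \ref{thm_bound}). The reason is simple. For the price to track the value, the insiders must absorb the noise traders' orders. Each insider's rivals then absorb her orders too, so she can trade on her own news with almost no price impact. However, her profit cannot exceed the noise traders' losses, which are bounded.

Second, we show that symmetric equilibria without price manipulation exist and are exactly the solutions of a one-dimensional obstacle problem (Theorem \ref{thm_exist}). They have no finite-dimensional state, so there is no recursion or ODE as in Choi and Larsen (2026). We nevertheless prove that they all converge to one limit as the time between trades goes to zero (Theorem \ref{thm_conv}).

Third, this limit changes type at zero correlation (Theorem \ref{thm_limit}). With negatively correlated news, the insiders' holdings are differentiable in mean square. With positively correlated news, they are locally Brownian. With independent news, they are locally a fractional Brownian motion with Hurst index $3/4$, although all inputs are driven by ordinary Brownian motions. For independent news, we also find the limit in closed form as the number of insiders goes to infinity and the discount rate goes to zero. The price then reveals the fraction $1/\sqrt2$ of the variance of the stock's value.

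The closest work is Bernhardt, Seiler, and Taub (2010); see also Seiler and Taub (2008). Our model is a version of theirs, and the frequency-domain approach to it is due to them. They use a contraction argument to solve for a stationary linear equilibrium at a fixed trading frequency, and they find that strategies involve infinitely many autoregressive terms. Existence at a fixed frequency is therefore not our contribution. We include a proof because we need the obstacle problem to pass to the limit. Information flows also appear in Back and Pedersen (1998) for one insider, in Li (2013) for identically informed insiders, and in Bernhardt and Miao (2004) for a finite number of trading rounds. Babichenko (2026) describes equilibria of linear-quadratic games with private signals as fixed points in impulse responses. To our knowledge, the frequency-independent bound and the limit are new.

We do not treat nonlinear or nonstationary equilibria, and we do not prove uniqueness at a fixed trading frequency. We identify the limit of the discrete-time equilibria but do not claim that it is an equilibrium of a continuous-time game.

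\section{Bernhardt, Seiler, and Taub (2010)}

Trading takes place at the times $n\Delta$, $n\in\Z$, where $\Delta>0$. Unless we say otherwise, the constants satisfy
\begin{align}\label{standing}
M\in\{2,3,\dots\},\quad -\tfrac1{M-1}<\rho<1,\quad \kappa,r,\sigma_v,\sigma_w>0.
\end{align}
We set $\mu:=e^{-\kappa\Delta}$, $\delta:=e^{-r\Delta}$, and
\begin{align}
\gamma:=1+(M-1)\rho,\quad \theta:=\frac{\gamma}{1-\rho},\quad \bar\theta:=\max\{1,\theta\},\quad \eta:=\frac{M-\gamma}{\gamma}=\frac{M-1}{\theta}.
\end{align}
The sign of $\theta-1$ is the sign of $\rho$.

\emph{Noise traders:} Their orders $u_n$ are independent $\mathcal N(0,\sigma_u^2)$ variables with $\sigma_u^2:=\sigma_w^2\Delta$.

\emph{Informed traders:} At time $n$, trader $i\in\{1,\dots,M\}$ receives the news $\eps_{i,n}$. The vectors $(\eps_{1,n},\dots,\eps_{M,n})$ are centered Gaussian, independent over time, and independent of $u$. Their entries have variance $\sigma_\eps^2$ and pairwise correlation $\rho$. The stock's value is the stationary solution of
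\begin{align}
v_n=\mu v_{n-1}+\eps_n,\qquad \eps_n:=\sum_{i=1}^M\eps_{i,n}.
\end{align}
We choose $\sigma_\eps$ so that $\V[v_n]=\sigma_v^2$. Thus, $\sigma^2:=\V[\eps_n]=M\gamma\sigma_\eps^2=(1-\mu^2)\sigma_v^2$. Trader $i$ submits the order $q_{i,n}$, and the aggregate order is $y_n:=\sum_iq_{i,n}+u_n$. Her orders are \emph{admissible} if $q_{i,n}$ is measurable with respect to $\sigma(\eps_{i,k},y_{k-1}:k\le n)$ and $\sum_{n\ge0}\delta^n\E[q_{i,n}^2]<\infty$. She maximizes
\begin{align}\label{obj}
\E\Big[\sum_{n=0}^\infty\delta^n(v_n-p_n)q_{i,n}\Big].
\end{align}

\emph{Market makers:} They observe $(y_k)_{k\le n}$ and set the price $p_n$ competitively.

Let $L$ be the lag operator, $\DD$ the closed unit disc, and $\T$ the unit circle. Let $\sW$ be the set of power series with real and absolutely summable coefficients. We write $\Phi(z):=1/(1-\mu z)$, so that $v=\Phi(L)\eps$. A \emph{profile} consists of $b_i,\alpha_i,\Lambda\in\sW$ with $\alpha_i(0)=0$, and it prescribes
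\begin{align}\label{rules}
q_{i,n}=b_i(L)\eps_{i,n}+\alpha_i(L)y_n,\qquad p_n=\Lambda(L)y_n.
\end{align}
The profile is \emph{stable} if the functions
\begin{align}
J:=1-\sum_{j=1}^M\alpha_j,\qquad H_i:=J+\alpha_i,\quad i=1,\dots,M,
\end{align}
have no zeros in $\DD$. This says that the order flow's response to a one-time noise order, or to a one-time deviation by an insider, is summable. For a stable profile, we let $(\hat q_i,\hat y,\hat p)$ be the stationary solution of \eqref{rules}.

\begin{definition}\label{def_eq}
An \emph{equilibrium} is a stable profile with the following two properties.
\begin{itemize}
\item[(i)] $\hat p_n=\E[v_n|\sigma(\hat y_k:k\le n)]$.
\item[(ii)] Suppose that everybody follows \eqref{rules} before time $0$ and that everybody but trader $i$ continues to do so. Then $(\hat q_{i,n})_{n\ge0}$ maximizes \eqref{obj} over all admissible orders, linear or not.
\end{itemize}
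Its \emph{pricing error} is $\sE:=\V[v_n-\hat p_n]/\sigma_v^2$. An equilibrium is \emph{symmetric} if $(b_i,\alpha_i)$ does not depend on $i$. It is \emph{manipulation free} if $\re(\Lambda/J)\ge0$ on $\T$.
\end{definition}

Deterministic orders $d$ from an uninformed outsider move the price by $(\Lambda/J)(L)d$. The last condition therefore says that no such round trip has a negative expected cost, as in Huberman and Stanzl (2004) and Gatheral (2010).

If $M=1$ or $\rho=1$, there is an equilibrium with $\sE\le2\sqrt{\kappa\Delta}$; see Remark \ref{rem_bench}. This is the Chau--Vayanos phenomenon in the present model. It disappears under \eqref{standing}.

\begin{theorem}\label{thm_bound}
Assume \eqref{standing}. For every $\Delta>0$, every equilibrium satisfies
\begin{align}\label{bound}
\sE\ge\frac{\kappa}{\kappa+r}\Big(\frac{(M-1)\gamma}{4M\bar\theta^2}\Big)^2.
\end{align}
In particular, $\sE\ge\frac1{64}\frac{\kappa}{\kappa+r}$ for independent news and any $M\ge2$.
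\end{theorem}

The proof is in Section \ref{sec_bound}. To describe the equilibria, let $\sS$ be the set of analytic functions $f$ on the upper half-plane with $0\le\im f\le\pi$. For $x\in\R$, we write $f(x)$ for the boundary value, which exists a.e., and we set $\xi_f(x):=\frac1\pi\im f(x)$.

\begin{definition}\label{def_obst}
Let $K$ be a continuous real function on an interval $U$. We say that $f\in\sS$ \emph{solves the obstacle problem for $K$ on $U$} if, for a.e.\ $x\in U$,
\begin{align}\label{obst}
e^{2\re f(x)}\le K(x)\ \text{ when }\xi_f(x)>0,\qquad e^{2\re f(x)}\ge K(x)\ \text{ when }\xi_f(x)<1.
\end{align}
\end{definition}

Conditions of this form are familiar from constrained equilibrium measures; see Dragnev and Saff (1997). For a measurable $\xi:(1/\mu,\infty)\to[0,1]$ with bounded support, we define
\begin{align}\label{Jxi}
\begin{split}
J(z)&:=\exp\int_{1/\mu}^\infty\xi(x)\Big(\frac1{x-z}-\frac1x\Big)dx,\qquad \tau:=J(\infty),\qquad \ell:=\log J-\tfrac12\log\tau,\\
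K(x)&:=\frac{\chi(x)\big(1+(M-1)J(\delta/x)\big)-1}{\eta J(1/x)},\qquad \chi(x):=\frac{1-\delta\mu/x}{\mu x-1},\qquad x>1/\mu.
\end{split}
\end{align}
Then $\ell\in\sS$ and $\xi_\ell=\xi$. We call $\xi$ a \emph{solution} if $\ell$ solves the obstacle problem for $K$ on $(1/\mu,\infty)$.

\begin{theorem}\label{thm_exist}
Assume \eqref{standing} and let $\Delta>0$.
\begin{enumerate}
\item A solution $\xi$ exists.
\item For a solution $\xi$, set $g:=\sqrt\tau/J$. There is a unique $\psi\in\sW$ without zeros in $\DD$ such that $\psi(0)>0$ and $|\psi|^2=1-|g|^2$ on $\T$. The coefficients
\begin{align}\label{coef}
\alpha_i:=\frac{1-J}M,\qquad b_i:=\frac{\sigma_u}{\sigma}\frac\psi g,\qquad \Lambda:=\lambda\Phi,\qquad \lambda:=\frac{\sigma\sqrt\tau}{\sigma_u}\psi(\mu)
\end{align}
form a symmetric manipulation-free equilibrium with $\V[\hat y_n]=\sigma_u^2/\tau$ and $\sE=1-\psi(\mu)^2$.
\item Every symmetric manipulation-free equilibrium is of this form. In each of them, $J$ is not a rational function.
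\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec_exist}.

\section{The continuous-time limit}

Let $\tau_*\in[1/\bar\theta,1]$ be given. For a measurable $\xi:(\kappa,\infty)\to[0,1]$ with $\int_\kappa^\infty\xi(x)\frac{dx}x<\infty$, we define
\begin{align}
\ell_*(s)&:=\tfrac12\log\bar\theta+\int_\kappa^\infty\frac{\xi(x)}{x+s}\,dx,\qquad s\in\C\setminus(-\infty,-\kappa],\label{lstar}\\
K_*(x)&:=\frac{\theta}{x-\kappa}\Big(\frac{r+2\kappa}{(M-1)\sqrt{\tau_*}}\,e^{-\ell_*(x)}+(x+r+\kappa)\,e^{\ell_*(x+r)-\ell_*(x)}\Big),\qquad x>\kappa.\label{Kstar}
\end{align}
We say that $\ell_*$ \emph{solves the limit problem} if $z\mapsto\ell_*(-z)$ solves the obstacle problem for $K_*$ on $(\kappa,\infty)$. In that case, we set
\begin{align}\label{psistar}
g_*:=e^{-\ell_*},\qquad \psi_*(s):=\exp\Big(\frac1{2\pi}\int_\R\frac{s}{s^2+\omega^2}\log\big(1-|g_*(\ii\omega)|^2\big)d\omega\Big),\qquad \re s>0.
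\end{align}

Let $B$ and $W$ be independent two-sided standard Brownian motions. Let $B_1,\dots,B_M$ be standard Brownian motions with pairwise correlation $-\frac1{M-1}$ that are independent of $(B,W)$. For a bounded analytic function $F$ on $\{\re s>0\}$, we write $F\cdot B$ for the process that starts at zero and whose increments are those of $B$ passed through the filter with transfer function $F$. The three groups of traders are then described as follows.

\emph{Noise traders:} Their holdings are $\sigma_wW$.

\emph{Informed traders:} The aggregate holdings $Y$ and trader $i$'s holdings $Q_i$ are
\begin{align}\label{limit1}
Y:=\frac{\sigma_w}{\sqrt{\tau_*}}\big(\psi_*\cdot B+g_*\cdot W\big),\qquad Q_i:=\frac{\sigma_w\sqrt\eta}{M}\,\frac{\psi_*}{g_*}\cdot B_i+\frac{Y-\sigma_wW}M.
\end{align}

\emph{Market makers:} The value and the price are the stationary solutions of
\begin{align}\label{limit2}
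dv_t=-\kappa v_t\,dt+\sigma_v\sqrt{2\kappa}\,dB_t,\qquad dp_t=-\kappa p_t\,dt+\frac{\sigma_v\sqrt{2\kappa\tau_*}}{\sigma_w}\,\psi_*(\kappa)\,dY_t.
\end{align}

\begin{theorem}\label{thm_conv}
Assume \eqref{standing}. For each $\Delta>0$, choose any symmetric manipulation-free equilibrium. As $\Delta\downarrow0$, the following hold.
\begin{enumerate}
\item $\tau$ converges to a constant $\tau_*$ that depends only on $M$ and $\rho$. We have $\tau_*=1$ for $\rho\le0$ and $1/\theta\le\tau_*<1$ for $\rho>0$.
\item The limit problem for this $\tau_*$ has a unique solution, and
$$
g(e^{-s\Delta})\to g_*(s),\qquad \psi(e^{-s\Delta})\to\psi_*(s),\qquad \re s>0.
$$
In particular, $\sE\to\sE_*:=1-\psi_*(\kappa)^2\in(0,1)$.
\item The value, the price, and all traders' orders accumulated from time $0$ converge jointly to \eqref{limit1}--\eqref{limit2} in finite-dimensional distributions.
\end{enumerate}
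\end{theorem}

\begin{theorem}\label{thm_limit}
The limit in Theorem \ref{thm_conv} has the following properties.
\begin{enumerate}
\item There is a constant $C\in(0,\infty)$ such that, as $h\downarrow0$,
\begin{align}\label{hurst}
\V[Q_i(t+h)-Q_i(t)]\sim\begin{cases}Ch^2,&\rho<0,\\ Ch^{3/2},&\rho=0,\\ Ch,&\rho>0.\end{cases}
\end{align}
\item For $\rho\ge0$ and $s>-\kappa$, we have
\begin{align}\label{sandwich}
1+\sqrt{\frac{2\kappa}{s+\kappa}}\le\frac1{\sqrt\theta\,g_*(s)}\le1+\sqrt{\frac{M}{M-1}\,\frac{r+2\kappa}{s+\kappa}}.
\end{align}
\item For $\rho=0$, let $M\to\infty$ and $r\downarrow0$. With $\zeta:=\sqrt{(s+\kappa)/(2\kappa)}$ and $\re s>0$, we have
\begin{align}\label{closed}
g_*(s)\to\frac\zeta{1+\zeta},\qquad \psi_*(s)\to\frac{2^{1/4}}{\sqrt{1+\zeta}},\qquad \sE_*\to1-\frac1{\sqrt2}.
\end{align}
\end{enumerate}
\end{theorem}

Both proofs are in Section \ref{sec_conv}. Because $Q_i$ is Gaussian with stationary increments, \eqref{hurst} shows that $h^{-3/4}Q_i(h\,\cdot)$ converges in finite-dimensional distributions to a fractional Brownian motion with index $3/4$ when $\rho=0$. For $\rho\ge0$, the holdings have infinite expected variation. This contrasts with the absolutely continuous holdings in Back, Cao, and Willard (2000) and Choi and Larsen (2026).

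\section{Inefficiency proofs}\label{sec_bound}

We repeatedly use Wiener's lemma: an element of $\sW$ without zeros in $\DD$ is invertible in $\sW$.

\subsection{Optimality and filtering}

\begin{lemma}\label{lem_opt}
For a stable profile, set $G_i:=\Lambda/H_i$ and $Z_{i,n}:=v_n-\hat p_n-G_i(\delta L^{-1})\hat q_{i,n}$. Definition \ref{def_eq}(ii) holds for trader $i$ if and only if
\begin{itemize}
\item[(a)] $Z_{i,n}$ is uncorrelated with $\eps_{i,k}$ for $k\le n$ and with $\hat y_k$ for $k<n$, and
\item[(b)] $\re G_i(z)\ge0$ for $|z|\le\sqrt\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d_n:=q_{i,n}-\hat q_{i,n}$, so $d_n=0$ for $n<0$. The other traders' rules give $H_i(L)(y-\hat y)=d$ and hence $p=\hat p+G_i(L)d$. By induction in $n$, trader $i$'s information does not depend on $d$. The admissible deviations are therefore the processes $d$ that are adapted to $\sigma(\eps_{i,k},\hat y_{k-1}:k\le n)$ and satisfy $\sum_n\delta^n\E[d_n^2]<\infty$. By Parseval's identity, the change in \eqref{obj} is
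$$
\sum_{n\ge0}\delta^n\E[d_nZ_{i,n}]-\frac1{2\pi}\E\int_{-\pi}^\pi\re G_i(\sqrt\delta e^{\ii\omega})\Big|\sum_{n\ge0}d_n\delta^{n/2}e^{\ii n\omega}\Big|^2d\omega.
$$
This is nonpositive for all $d$ if and only if the linear term vanishes and the quadratic form is nonnegative. By joint normality, the first requirement is (a). Deterministic $d$ and the minimum principle show that the second is (b).
\end{proof}

\begin{lemma}\label{lem_filter}
In any equilibrium, $\hat y$ is white noise. Define
$$
\tau:=\frac{\sigma_u^2}{\V[\hat y_n]},\qquad g:=\frac{\sqrt\tau}J,\qquad \bar b:=\frac1M\sum_ib_i,\qquad \psi:=\frac\sigma{\sigma_u}\,g\bar b.
$$
Then $|\psi|^2+|g|^2\le1$ on $\DD$, with equality on $\T$ if the equilibrium is symmetric. Furthermore, $\Lambda=\lambda\Phi$ with $\lambda>0$ as in \eqref{coef}, $\sE=1-\psi(\mu)^2$, and the profits per period $\Pi_i:=\E[(v_n-\hat p_n)\hat q_{i,n}]$ add up to $\lambda\sigma_u^2$.
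\end{lemma}

\begin{proof}
If $G_i\equiv0$, then $Z_{i,n}=v_n$, which contradicts (a) because $\gamma>0$. By (b), $G_i$ then has no zeros in $|z|<\sqrt\delta$, so $G_i(\delta\,\cdot)$ is invertible in $\sW$. Let $c_n:=\cov(\hat q_{i,n},\hat y_0)$. Definition \ref{def_eq}(i) and (a) give $G_i(\delta L^{-1})c_n=0$ for $n\ge1$. Since $c$ is bounded, $c_n=0$ for $n\ge1$. Summing over $i$ shows that $\hat y$ is white noise.

We have
\begin{align}\label{yrep}
\hat y=\frac{\sigma_u}{\sqrt\tau}\Big(\psi(L)\frac\eps\sigma+g(L)\frac u{\sigma_u}\Big)+\sum_i\frac{b_i-\bar b}{J}(L)\,\eps_i.
\end{align}
The last sum is independent of $(\eps,u)$ because $\cov(\eps_{i,n},\eps_n)$ does not depend on $i$. Comparing spectral densities gives $|\psi|^2+|g|^2\le1$ on $\T$, with equality under symmetry. The inequality extends to $\DD$ by subharmonicity.

By \eqref{yrep}, $\cov(v_n,\hat y_{n-k})=\mu^k\psi(\mu)\sigma\sigma_u/\sqrt\tau$ for $k\ge0$. Projecting $v_n$ on the white noise $\hat y$ gives the formulas for $\Lambda$ and $\sE$. Also, $\lambda=G_i(0)>0$. Finally, $\sum_i\Pi_i=\E[(v_n-\hat p_n)(\hat y_n-u_n)]=\E[\hat p_nu_n]=\lambda\sigma_u^2$.
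\end{proof}

\subsection{Remaining proof of Theorem \ref{thm_bound}}

\textbf{Step 1/2:} Let trader $i$ switch to $q_{i,n}:=c\sum_{k=0}^n\mu^{n-k}\eps_{i,k}$ for $n\ge0$, where $c\in\R$. For $0\le k\le n$, the ratio $\cov(v_n-p_n,\eps_{i,k})/\sigma_\eps^2$ is then the coefficient of $z^{n-k}$ in
$$
F:=\gamma\Phi-\frac{\lambda\Phi}{H_i}\Big(c\,\Phi+\rho\sum_{j\ne i}b_j\Big).
$$
Consequently, \eqref{obj} equals $c\,\sigma_\eps^2F(\delta\mu)/(1-\delta)$, and this cannot exceed $\Pi_i/(1-\delta)$. For the rest of this step, functions without an argument are evaluated at $\delta\mu$. Stability and $J(0)=H_i(0)=1$ give $J>0$ and $H_i>0$. Maximizing over $c$ yields
$$
\Pi_i\ge\frac{\sigma_\eps^2}{4\lambda}\,\frac{\big(\gamma H_i-\rho\lambda\sum_{j\ne i}b_j\big)^2}{H_i}.
$$
The average of the $H_i$ is $H:=(1+(M-1)J)/M$. We also have $\lambda\bar b=\beta J$, where $\beta:=\psi(\mu)\psi(\delta\mu)$. We sum over $i$ and use the Cauchy--Schwarz inequality, $\sum_i\Pi_i=\lambda\sigma_u^2$, and $\lambda^2\sigma_u^2\le\tau M\gamma\sigma_\eps^2$. The result is
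\begin{align}\label{key}
\big(\gamma H-(\gamma-1)\beta J\big)^2\le4\tau\gamma H.
\end{align}
Suppose that $\beta\in[0,1]$. The expression in parentheses is affine in $\beta$. It equals $\gamma H$ at $\beta=0$, and it equals $\frac\gamma M(1+\eta J)\ge\gamma H/\bar\theta$ at $\beta=1$. Hence \eqref{key} gives $\gamma H\le4\tau\bar\theta^2$. Because $\tau=g(0)^2\le1$, we obtain
\begin{align}\label{gbound}
g(\delta\mu)\ge\frac\tau J\ge\frac{(M-1)\gamma}{4M\bar\theta^2}.
\end{align}

\textbf{Step 2/2:} The Schwarz--Pick lemma gives $|\frac d{dx}\log(1-\psi(x)^2)|\le2/(1-x^2)$ on $(0,1)$. Furthermore,
$$
\exp\int_{\delta\mu}^\mu\frac{2\,dx}{1-x^2}=\frac{\tanh((\kappa+r)\Delta/2)}{\tanh(\kappa\Delta/2)}\le\frac{\kappa+r}\kappa.
$$
Therefore, $\sE\ge\frac\kappa{\kappa+r}(1-\psi(x)^2)$ for all $x\in[\delta\mu,\mu]$. If $\psi$ vanishes somewhere in this interval, \eqref{bound} follows because $\gamma\le\bar\theta$. Otherwise $\beta\in[0,1]$, and \eqref{bound} follows from $1-\psi(\delta\mu)^2\ge g(\delta\mu)^2$ and \eqref{gbound}. \hfill$\diamondsuit$

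\section{Existence proofs}\label{sec_exist}

\subsection{An exogenous obstacle problem}

Hardy spaces $H^p$ on the upper half-plane are understood by conformal transfer from the disc. We use two classical facts (Duren 1970, Chapters 3 and 4). A function in $H^1$ is the Poisson integral of its boundary values. By M.~Riesz's theorem, $f\in\sS$ lies in $H^p$ for every $p<\infty$, with a norm bounded in terms of $p$ and $|f(\ii)|$.

In particular, let $\xi_f=0$ on $(-\infty,x_0)$ and $c\in\R$. Then $f$ extends analytically to $\C\setminus[x_0,\infty)$, and the Schwarz formula for $(f-c)^2$ reads
\begin{align}\label{square}
\big(f(z)-c\big)^2-\big(f(z')-c\big)^2=\int_{x_0}^\infty2\xi_f(x)\big(\re f(x)-c\big)\Big(\frac1{x-z}-\frac1{x-z'}\Big)dx.
\end{align}
For $f\in\sS$, the function $e^f$ has nonnegative imaginary part. It therefore has a Nevanlinna measure, whose absolutely continuous part has density $\frac1\pi e^{\re f}\sin(\pi\xi_f)$. This exponential representation is studied in Aronszajn and Donoghue (1956).

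\begin{lemma}\label{lem_S}
Let $f_n,f\in\sS$ with $f_n\to f$ locally uniformly.
\begin{enumerate}
\item The boundary functions $\xi_{f_n}$, $\re f_n$, and $\xi_{f_n}\re f_n$ converge weakly in $L^2_{\rm loc}(\R)$ to $\xi_f$, $\re f$, and $\xi_f\re f$.
\item Let $K>0$ be continuous on an open interval $U$. Suppose that, on each compact subinterval, $K_n\to K$ uniformly and $f_n$ solves the obstacle problem for $K_n$ when $n$ is large. Then $f$ solves the obstacle problem for $K$ on $U$.
\item If $e^{\re f}1_{\{\xi_f>0\}}$ is locally integrable on an open set, the Nevanlinna measure of $e^f$ is absolutely continuous there.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Both $f_n$ and $f_n^2$ are bounded in $H^2$ and converge locally uniformly. They therefore converge weakly in $H^2$. It remains to note that $\im f^2=2\pi\xi_f\re f$ on $\R$.

2. For $K>0$, condition \eqref{obst} is equivalent to
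\begin{align}\label{VI}
\xi_f\,(\log K-2\re f)\ge0\ge(1-\xi_f)(\log K-2\re f)\quad\text{a.e.}
\end{align}
These inequalities pass to the limit by part 1.

3. For $0<a<1$, the values of $e^{af}$ lie in a sector of opening $a\pi<\pi$. Hence $|e^{af}|$ has a harmonic majorant and $e^{af}\in H^1$. Its Nevanlinna measure thus has the density $\frac1\pi e^{a\re f}\sin(a\pi\xi_f)\le(1+e^{\re f})1_{\{\xi_f>0\}}$. As $a\uparrow1$, these measures converge vaguely to the Nevanlinna measure of $e^f$.
\end{proof}

We next record some properties of \eqref{Jxi} that hold for every $\xi$. The choice $\xi\equiv1$ on $(1/\mu,\infty)$ would give $J=\Phi$. Hence $J$ is nondecreasing on $[0,1/\mu)$, with $1\le J\le\Phi$ there. This gives $K\le\theta\big(1+\frac M{M-1}(\chi-1)^+\big)$. By the AM-GM inequality, $(\mu x-1)(\chi-1)=2-\mu x-\delta\mu/x\le2(1-\mu\sqrt\delta)$. For $x\ge4M/\mu$, we have $\chi(x)\le\frac1{2M}$ and $J(\delta/x)\le2$. Consequently,
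\begin{align}\label{Kbounds}
K(x)\le\theta\Big(1+\frac{4(1-\mu\sqrt\delta)}{\mu x-1}\Big),\qquad K(x)<0\ \text{ for }x\ge4M/\mu.
\end{align}
Every solution thus vanishes outside $I:=[1/\mu,4M/\mu]$. Moreover, $K$ is real analytic, and $(\mu x-1)K(x)$ has a positive limit as $x\downarrow1/\mu$. It follows that $K$ has finitely many zeros and that $\xi=0$ is not a solution.

\begin{lemma}\label{lem_exist}
A solution $\xi$ exists.
\end{lemma}

\begin{proof}
We use the finite-dimensional approximation of Hartman and Stampacchia (1966). Divide $I$ into $2^n$ equal cells. Let $\xi$ vanish outside $I$ and have the constant value $\xi^j\in[0,1]$ on cell $j$. Let $m^j$ be the integral of $\log\max\{K,2^{-n}\}-2\re\ell$ over cell $j$. By \eqref{Kbounds} and dominated convergence, $m^j$ is continuous in $(\xi^1,\dots,\xi^{2^n})$. Brouwer's theorem gives a fixed point of the map $\xi^j\mapsto\min\{1,(\xi^j+m^j)^+\}$. At this point, $\xi^jm^j\ge0\ge(1-\xi^j)m^j$ for all $j$. We denote the corresponding functions by $\xi_n$, $\ell_n$, and $K_n$.

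Along a subsequence, $\xi_n\to\xi$ weakly-$*$. Then $\ell_n\to\ell$ locally uniformly off $I$, and $K_n\to K$ locally uniformly on $(1/\mu,\infty)$. Fix a closed dyadic cell $U\subset I\setminus\{1/\mu\}$ on which $K$ has no zero.

If $K>0$ on $U$, then for large $n$ the inequalities \eqref{VI} for $(\ell_n,K_n)$ hold after integration over $U$. By Lemma \ref{lem_S}.1, the same is true for $(\ell,K)$. If $K<0$ on $U$, then for large $n$ we have $n\log2\int_U\xi_n\le2\int_U|\re\ell_n|$. The right-hand side is bounded, so $\xi=0$ a.e.\ on $U$. Lebesgue's differentiation theorem now gives \eqref{obst}.
\end{proof}

\subsection{A Wiener--Hopf equation}

For a Fourier series $F$ on $\T$, let $[F]_+$ be the part with nonnegative powers of $z$. We call $F$ \emph{anticausal} if it has no positive powers. An anticausal $F$ with summable coefficients extends to $|z|\ge1$ and satisfies
\begin{align}\label{proj}
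\Big[\frac{F(z)}{x-z}\Big]_+=\frac{F(x)}{x-z},\qquad x>1.
\end{align}
Given $J\in\sW$ with $J(0)=1$ and no zeros in $\DD$, we define
\begin{align}
\begin{split}
&P:=\Phi/J,\qquad \Gamma(z):=(1-\mu z)\big(1+(M-1)J(z)\big),\qquad \Gamma^\dagger(z):=\Gamma(\delta/z),\\
&N(z):=\Gamma^\dagger(z)+1-\mu z,\qquad A(z):=N(z)/J(1/z).
\end{split}
\end{align}
The function $A(z)+\mu z$ is anticausal. For $J$ as in \eqref{Jxi}, we have $A(x)=\eta(\mu x-1)K(x)$.

\begin{lemma}\label{lem_WH}
The symmetric manipulation-free equilibria are exactly the profiles \eqref{coef} for which $J$ as above and $\tau>0$ satisfy $|J|^2>\tau$ and $\re P\ge0$ on $\T$, as well as
\begin{align}\label{WH}
1+\eta(J-\tau)=\tau[PA]_+.
\end{align}
\end{lemma}

\begin{proof}
The condition $\re P\ge0$ on $\T$ gives $\re(1/P)\ge0$ on $\DD$. It follows that $\Gamma=1-\mu z+(M-1)/P$ has positive real part on $\DD$, and that $\re N>0$ on $\T$.

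Consider a profile \eqref{coef} with $\re P\ge0$, where for now $\psi\in\sW$ is any function with $\psi(\mu)>0$ and $|\psi|^2=1-|g|^2$ on $\T$. By Lemma \ref{lem_filter}, every symmetric manipulation-free equilibrium has this form. Such a profile is stable because $H_i=\Phi\Gamma/M$. By \eqref{yrep}, $\hat y$ is white noise and Definition \ref{def_eq}(i) holds. Condition (b) of Lemma \ref{lem_opt} holds because $G_i=M\lambda/\Gamma$. For $k<n$, symmetry gives $\cov(\hat q_{i,n},\hat y_k)=\frac1M\cov(\hat y_n-u_n,\hat y_k)=0$, so the second half of (a) also holds.

It remains to examine the first half of (a). Let $\phi:=b_i/J$, so that $\lambda\phi=\psi(\mu)\psi$. The covariances of $v-\hat p$ and of $\hat q_i$ with $\eps_i$, divided by $\sigma_\eps^2$, have the generating functions
$$
\gamma\Phi(1-\lambda\phi)\qquad\text{and}\qquad b_i+\gamma\alpha_i\phi=\frac\gamma M\phi\,(1+\eta J).
$$
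The profile is therefore an equilibrium if and only if
\begin{align}\label{FOC}
\Big[\Phi-\psi(\mu)\psi\,\frac{\Phi\Gamma^\dagger+1+\eta J}{\Gamma^\dagger}\Big]_+=0.
\end{align}

Suppose that \eqref{FOC} holds. Multiplying the bracketed function by $(1-\mu z)\Gamma^\dagger$ shows that $\psi T$ is anticausal, where $T:=N+\eta/P$. Since $\re T>0$ on $\T$, the Wiener--L\'evy theorem lets us split $\log T$ and write $T=T_+T_-$. Here $T_+^{\pm1}\in\sW$ and $T_-^{\pm1}$ are anticausal. Then $\psi T_+$ is both in $\sW$ and anticausal, so it is a nonzero constant. Thus $\psi$ has no zeros in $\DD$, and $|J|^2>\tau$ on $\T$. Conversely, if $|J|^2>\tau$ on $\T$, splitting $\log(1-|g|^2)$ produces the unique such $\psi$ with $\psi(0)>0$.

For this $\psi$, both $\psi(1/z)\Gamma^\dagger$ and its reciprocal are anticausal. We may therefore multiply inside the bracket in \eqref{FOC} by $\psi(1/z)\Gamma^\dagger$. By \eqref{proj}, the equation becomes
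$$
\Gamma(\delta\mu)\Phi=\Big[\Big(1-\frac\tau{|J|^2}\Big)\big(\Phi\Gamma^\dagger+1+\eta J\big)\Big]_+.
$$
This is \eqref{WH}, because $[\Phi\Gamma^\dagger]_+=\Gamma(\delta\mu)\Phi$, $[J/|J|^2]_+=1$, and $(\Phi\Gamma^\dagger+1)/|J|^2=PA$.
\end{proof}

\subsection{Remaining proof of Theorem \ref{thm_exist}}

Part 1 is Lemma \ref{lem_exist}.

\medskip
\noindent\emph{Part 2.} Let $\xi$ be a solution. Since $\xi\ne0$, we have
\begin{align}\label{Rel}
\re\ell(z)=\int_I\xi(x)\frac{x^2-1}{2x|x-z|^2}\,dx>0,\qquad z\in\T,
\end{align}
so $|J|^2>\tau$ on $\T$. Both $\log J$ and $\log P$ belong to $\sS$, and $\xi_{\log P}=(1-\xi)1_{(1/\mu,\infty)}$. The functions $J$ and $P$ are analytic off $I$ and real on $\R\setminus I$, with $P(z)\sim-1/(\mu\tau z)$ at infinity. Their Nevanlinna measures $\nu$ and $m$ thus live on $I$ and satisfy
$$
J(z)=\tau+\int_I\frac{\nu(dx)}{x-z},\qquad P(z)=\int_I\frac{m(dx)}{x-z},\qquad m(I)=\frac1{\mu\tau}.
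$$
In particular, $\re P>0$ on $\T$. We claim that
\begin{align}\label{measures}
\eta\,\nu(dx)=\tau A(x)\,m(dx).
\end{align}

The absolutely continuous parts of $\nu$ and $m$ have the densities $\frac1\pi|J|\sin(\pi\xi)$ and $\frac1\pi|P|\sin(\pi\xi)$. On $\{0<\xi<1\}$, \eqref{obst} gives $|J|^2=\tau K$, which is the same as $\eta|J|=\tau A|P|$. So \eqref{measures} holds for these parts.

We turn to the singular parts. On $\{\xi>0\}$, we have $|J|\le\sqrt{\tau K}$, which is integrable by \eqref{Kbounds}. Lemma \ref{lem_S}.3 shows that $\nu$ has no singular part. On $\{\xi<1,K>0\}$, we have $|P|\le1/\big((\mu x-1)\sqrt{\tau K}\big)$. This bound is locally integrable on $\{K>0\}$ and is $O((\mu x-1)^{-1/2})$ near $1/\mu$. So $m$ has no singular part on the open set $(-\infty,1/\mu]\cup\{K>0\}$. On $\{K<0\}$, we have $\xi=0$ a.e. Hence $P$ extends analytically across this set with real values, and $m$ vanishes there. The singular part of $m$ is thus carried by $\{K=0\}$, where $A=0$. This proves \eqref{measures}.

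Finally, we apply \eqref{proj} to $A(z)+\mu z$ and obtain
\begin{align}\label{PA}
[PA]_+=\int\frac{A(x)}{x-z}\,m(dx)+\mu\int m(dx).
\end{align}
By \eqref{measures}, the right-hand side equals $(\eta(J-\tau)+1)/\tau$. Lemmas \ref{lem_WH} and \ref{lem_filter} give part 2.

\medskip
\noindent\emph{Part 3.} Let $(J,\tau)$ be as in Lemma \ref{lem_WH}. We continue $J$ to the exterior of the disc by solving a quadratic equation. On $\T$, define
$$
R:=\eta J-\tau PA,\qquad S:=\eta J+\tau PA=\Phi\big(\eta/P+|g|^2N\big).
$$
By \eqref{WH}, $R$ is anticausal with $R(\infty)=\eta\tau-1$. Hence $S^2$ is the boundary value of
$$
\sD:=R^2+4\eta\tau\Phi A,
$$
which is meromorphic on $\{|z|>1\}\cup\{\infty\}$. Its only pole is the simple pole at $1/\mu$, where $A(1/\mu)=\Gamma(\delta\mu)/J(\mu)>0$. Also, $\sD(\infty)=(1+\eta\tau)^2$.

Because $\re(S/\Phi)>0$ on $\T$, the winding number of $S$ is zero. By the argument principle, $\sD$ has exactly one zero $x_c$, and this zero is simple. It lies in $(1/\mu,\infty)$ because $\sD(x)\to-\infty$ as $x\downarrow1/\mu$. Thus $\sD$ is $(z-x_c)/(z-1/\mu)$ times a function without zeros or poles. Off the slit $[1/\mu,x_c]$, it has a square root that is positive on the real axis. This root equals $S$ on $\T$ because $S(1)>0$. By Morera's theorem,
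$$
J=\frac{R+\sqrt\sD}{2\eta}
$$
continues $J$ analytically to the complement of the slit, and $J(\infty)=\tau$. On the upper side of the slit, $\sqrt\sD=\ii\sqrt{-\sD}$. Cauchy's formula gives
$$
J(z)=\tau+\frac1{2\pi\eta}\int_{1/\mu}^{x_c}\frac{\sqrt{-\sD(x)}}{x-z}\,dx.
$$
So $J$ is not rational and $\log J\in\sS$. Since $J(0)=1$ and $J>0$ on $(-\infty,1/\mu)$ and near infinity, $J$ has the form \eqref{Jxi} for $\xi:=\xi_{\log J}$.

For $x>1/\mu$, the number $J(x)$ is a root of $\eta w^2-R(x)w+\eta\tau K(x)=0$. On $(1/\mu,x_c)$, the two roots are complex conjugates, so $|J|^2=\tau K$. On $(x_c,\infty)$, they are real with product $\tau K$, and $J$ is the larger one. Therefore, $J^2>\tau K$ where $J>0$ (that is, $\xi=0$), and $J^2<\tau K$ where $J<0$ (that is, $\xi=1$). This is \eqref{obst}. \hfill$\diamondsuit$

\begin{remark}\label{rem_bench}
Let $M=1$ or $\rho=1$, so that $\eta=0$. The sufficiency part of Lemma \ref{lem_WH} still applies. By the intermediate value theorem, some $k\in(0,\mu)$ solves
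$$
k\big(2-\delta\mu k+(M-1)(1-\delta k^2)\big)=\mu.
$$
Set $J(z):=(1-kz)/(1-\mu z)$ and $\tau:=k/\mu$. Then $P=1/(1-kz)$ and $A(1/k)=0$, so \eqref{PA} gives \eqref{WH}. Here $\psi=\sqrt{(1-k/\mu)(1-k\mu)}/(1-kz)$. The equation for $k$ implies $(1-k)^2\ge1-\mu$. Hence,
$$
\sE=\frac{k(1-\mu^2)}{\mu(1-k\mu)}\le\frac{2(1-\mu)}{1-k}\le2\sqrt{\kappa\Delta}.
$$
\end{remark}

\section{Convergence proofs}\label{sec_conv}

By Theorem \ref{thm_exist}.3, the chosen equilibria come from solutions $\xi_\Delta$. We attach the subscript $\Delta$ to the quantities in \eqref{Jxi} and \eqref{coef}, and we set $c:=\frac12\log\bar\theta$.

\subsection{Discrete-time estimates}

\begin{lemma}\label{lem_apriori}
Let $\mathcal I(a):=\int_0^\infty\log(1+a/y)\frac{dy}{1+y}$, which is finite and tends to zero as $a\downarrow0$. Then
\begin{align}\label{apriori}
0<\ell_\Delta(z)\le c+\mathcal I\Big(\frac{(4\kappa+2r)\Delta}{1-\mu z}\Big)^{1/2},\qquad 0\le z\le1.
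\end{align}
\end{lemma}

\begin{proof}
The function $\ell_\Delta$ is increasing on $(-\infty,1/\mu)$, with $\ell_\Delta(0)=-\frac12\log\tau_\Delta>0$ and $\ell_\Delta(-\infty)=\frac12\log\tau_\Delta<0$. If $\ell_\Delta(z)>c$, we can therefore find $z'<z$ with $\ell_\Delta(z')=c$. On $\{\xi_\Delta>0\}$, \eqref{obst} and \eqref{Kbounds} give
$$
2\big(\re\ell_\Delta(x)-c\big)\le\log\Big(1+\frac{(4\kappa+2r)\Delta}{\mu x-1}\Big).
$$
We insert this into \eqref{square}, drop the term $-1/(x-z')$, and substitute $\mu x-1=(1-\mu z)y$.
\end{proof}

As $\Delta\downarrow0$, the lemma shows that $\ell_\Delta(1)$ is bounded and that $\liminf\tau_\Delta\ge1/\bar\theta$. By \eqref{Rel}, $J_\Delta$ and $1/J_\Delta$ are then uniformly bounded on $\T$.

\begin{lemma}\label{lem_tau}
Theorem \ref{thm_conv}.1 holds.
\end{lemma}

\begin{proof}
For $\rho\le0$, we have $\bar\theta=1$ and hence $\tau_\Delta\to1$. Let $\rho>0$.

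\textbf{Step 1/2:} Take a sequence $\Delta\downarrow0$ along which $\xi_\Delta$ converges weakly-$*$. The limit $\xi$ is supported in $[1,4M]$. Let $(J,\tau,\ell)$ be given by \eqref{Jxi} for this $\xi$ and $\mu=1$. Then $\tau_\Delta\to\tau$, and $J_\Delta\to J$ locally uniformly off $[1,\infty)$. Lemma \ref{lem_apriori} gives $\ell(1):=\ell(1-)\le c$. Hence $\int\xi(x)\frac{dx}{x-1}<\infty$, and $J$ is continuous on $\DD$.

On $(1,\infty)$, $K_\Delta$ converges locally uniformly to
$$
K(x):=\frac{\big(1+(M-1)J(1/x)\big)/x-1}{\eta J(1/x)},\qquad\text{where } K(1+)=\theta.
$$
By Lemma \ref{lem_S}.2, $\ell$ solves the obstacle problem for $K$ in a right neighborhood of $1$. The functions $z\mapsto\ell(1+z/n)$ converge to the constant $\ell(1)$ by dominated convergence. Applying Lemma \ref{lem_S}.2 to them gives $e^{2\ell(1)}\ge\theta$. Therefore,
\begin{align}\label{critical}
J(1)^2=\theta\tau.
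\end{align}
In particular, $\xi\ne0$ and $\tau<1$.

On $\T\setminus\{1\}$, the ratio $(1-\delta\mu\bar z)/(1-\mu z)$ converges boundedly to $-\bar z$. With $f:=1/J$, the limit of \eqref{WH} is thus
$$
1+\eta(J-\tau)=\tau\big[(1-\bar z)|f|^2-(M-1)\bar zf\big]_+.
$$
Equivalently, $F=[(1-\bar z)|f|^2]_+$ for the analytic function $F:=\frac{1+\eta J}\tau-\eta+(M-1)\frac{f-1}z$. So $(1-z)F-|1-z|^2|f|^2$ is anticausal. The real function $2\re[(1-z)F]-|1-z|^2|f|^2$ is then anticausal as well, hence constant. It vanishes at $z=1$, and we conclude that
\begin{align}\label{micro}
2\re[(1-z)F]=|1-z|^2|f|^2\quad\text{on }\T.
\end{align}
Neither \eqref{critical} nor \eqref{micro} involves $\kappa$ or $r$.

\textbf{Step 2/2:} Suppose that two such limits $(J_1,\tau_1)$ and $(J_2,\tau_2)$ have $\tau_1<\tau_2$. Let $d:=f_1-f_2$. Subtracting the two versions of \eqref{micro} gives
\begin{align}\label{diff}
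\Big(\frac1{\tau_1}-\frac1{\tau_2}\Big)\re\big[(1-z)(1+\eta J_1)\big]=\re\big[(1-z)\,d\,\Xi\big]\quad\text{on }\T,
\end{align}
where
$$
\Xi:=\frac{\eta J_1J_2}{\tau_2}-(M-1)\bar z+\frac{1-\bar z}2\big(\bar f_1+\bar f_2\big).
$$
Let $z=e^{\ii\omega}$ with $0<\omega\le\pi$. Since $0\le\xi\le1$, we have
$$
0\le\arg J_j=\arg\bar f_j\le\arg\frac1{1-z}=\arg(1-\bar z)=\frac{\pi-\omega}2.
$$
It follows that the left-hand side of \eqref{diff} is positive, that $\im\Xi>0$ for $\omega<\pi$, and that $\Xi(-1)>0$. By \eqref{critical}, we have $d(1)>0$ and $\Xi(1)=(M-1)(\sqrt{\tau_1/\tau_2}-1)<0$. So $d$ has no zeros on $\T$, and $\arg\Xi$ moves continuously from $\pi$ at $\omega=0$ to $0$ at $\omega=\pi$.

Choose $\arg d$ continuous in $\omega$ and equal to $0$ at $\omega=0$. The continuous function $\arg d+\arg\Xi+\frac{\omega-\pi}2$ equals $\frac\pi2$ at $\omega=0$. By \eqref{diff}, its cosine is positive on $(0,\pi]$, so it lies in $(-\frac\pi2,\frac\pi2)$ there. Because $d(-1)$ is real, $\arg d=0$ at $\omega=\pi$. By conjugate symmetry, $d$ has winding number zero on $\T$. This contradicts $d(0)=0$. Hence all limit points of $\tau_\Delta$ coincide.
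\end{proof}

\subsection{Continuous-time estimates}

\begin{lemma}\label{lem_comp}
Let $\ell_1$ and $\ell_2$ have the form \eqref{lstar}, and let $z\mapsto\ell_j(-z)$ solve the obstacle problem for $K_j>0$ on $(\kappa,\infty)$. If $K_1\le e^{2a}K_2$ for a constant $a\ge0$, then $\ell_1\le\ell_2+a$ on $(-\kappa,\infty)$.
\end{lemma}

\begin{proof}
Let $h(z):=\ell_1(-z)-\ell_2(-z)$. At a.e.\ boundary point with $\im h>0$, we have $\xi_1>0$ and $\xi_2<1$. There, \eqref{obst} gives $\re h\le a$. Consider
$$
V:=(\re h-a)^+(\im h)^+.
$$
This function is continuous, nonnegative, and harmonic where it is positive, so it is subharmonic. It has zero boundary values a.e., and $V\le\pi|h|$ with $h\in H^2$. Hence $V\equiv0$.

At a real $z<\kappa$ with $h(z)>a$, we therefore have $\im h(z+\ii y)\le0$ for small $y>0$, and so $h'(z)\le0$. If $h(z_0)>a$ for some $z_0<\kappa$, it follows that $h\ge h(z_0)$ on $(-\infty,z_0]$. This contradicts $h(-\infty)=0$.
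\end{proof}

\begin{lemma}\label{lem_unique}
For given $\tau_*$, the limit problem has at most one solution.
\end{lemma}

\begin{proof}
Let $\ell_1$ and $\ell_2$ be solutions, and let $K_1$ and $K_2$ be given by \eqref{Kstar}. Set $h:=\ell_1-\ell_2$ and $h_\pm:=\sup_{[\kappa,\infty)}(\pm h)$. Both suprema are finite and nonnegative because $h(\infty)=0$. The ratio $K_1/K_2$ extends continuously to $[\kappa,\infty]$ and equals $1$ at infinity. At any finite $x$, it is a convex combination, with positive weights, of
$$
e^{-h(x)}\le e^{h_-}\qquad\text{and}\qquad e^{h(x+r)-h(x)}\le e^{h_++h_-}.
$$
If $h_+>0$, compactness gives $\sup K_1/K_2<e^{h_++h_-}$. Lemma \ref{lem_comp} then yields $h_+<\frac12(h_++h_-)$, that is, $h_+<h_-$. Similarly, $h_->0$ implies $h_-<h_+$. Therefore, $h_+=h_-=0$, and $\ell_1=\ell_2$ by analyticity.
\end{proof}

We also need two bounds on \eqref{Kstar}. We have $\sqrt{\tau_*}\,e^{\ell_*(x)}\ge1$, and $0\le\xi\le1$ gives $0\le\ell_*(x)-\ell_*(x+r)\le\log\frac{x+r+\kappa}{x+\kappa}$. Consequently,
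\begin{align}\label{Ksand}
\theta\Big(1+\frac{2\kappa}{x-\kappa}\Big)\le K_*(x)\le\theta\Big(1+\frac{a_+}{x-\kappa}\Big),\qquad a_+:=\frac{M(r+2\kappa)}{M-1}.
\end{align}

\subsection{Convergence to the limit problem}

\begin{proof}[Proof of Theorem \ref{thm_conv}]
Part 1 is Lemma \ref{lem_tau}.

\textbf{Step 1/3:} Extending $\xi_\Delta$ by zero, we have
$$
\ell_\Delta(1-s\Delta)=\tfrac12\log\tau_\Delta+\int_\kappa^\infty\frac{\xi_\Delta(1+x\Delta)}{x+s}\,dx.
$$
These functions are bounded at $s=0$, so they are locally bounded on $\C\setminus(-\infty,-\kappa]$. From any sequence $\Delta\downarrow0$, we can extract a subsequence along which they converge locally uniformly and $\xi_\Delta(1+\Delta\,\cdot)$ converges weakly-$*$ to some $\xi$. The limit has the form
$$
\ell_*(s)=a+\int_\kappa^\infty\frac{\xi(x)}{x+s}\,dx,
$$
where the constant $a$ includes any mass that escapes to infinity. Lemma \ref{lem_apriori} gives $0\le\ell_*(s)\le c+\mathcal I(\frac{4\kappa+2r}{\kappa+s})^{1/2}$ for $s\ge0$. Hence $0\le a\le c$.

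We have $\chi(1+x\Delta)\to\frac{x+r+\kappa}{x-\kappa}$. Therefore, $K_\Delta(1+x\Delta)$ converges locally uniformly on $(\kappa,\infty)$ to the function $K_*$ in \eqref{Kstar}. By Lemma \ref{lem_S}.2, $z\mapsto\ell_*(-z)$ solves the obstacle problem for $K_*$. As $n\to\infty$, we have $\ell_*(-nz)\to a$ and $K_*(nx)\to\theta$. A second application of Lemma \ref{lem_S}.2 gives $e^{2a}\ge\theta$, and so $a=c$.

Thus $\ell_*$ solves the limit problem. By Lemma \ref{lem_unique}, the whole family converges. In particular, $g_\Delta(e^{-s\Delta})\to g_*(s)$ for $\re s\ge0$. Because $K_*$ is unbounded, $\xi\ne0$ and $\ell_*(0)>0$.

\textbf{Step 2/3:} On the support of $\xi_\Delta$, we have $x-1\ge\kappa\Delta$ and $|x-e^{-\ii\omega\Delta}|\le x-1+|\omega|\Delta$. So \eqref{Rel} gives
\begin{align}\label{dom}
\frac{\kappa^2}{(\kappa+|\omega|)^2}\,\ell_\Delta(1)\le\re\ell_\Delta(e^{-\ii\omega\Delta})\le\ell_\Delta(1).
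\end{align}
Since $\ell_\Delta(1)\to\ell_*(0)>0$, the functions $\log(1-|g_\Delta(e^{-\ii\omega\Delta})|^2)$ are uniformly $O(\log(2+\omega^2))$. For $s>0$ and $z=e^{-s\Delta}$, the Poisson formula reads
$$
\log\psi_\Delta(z)=\frac1{4\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\frac{\Delta(1-z^2)}{|1-ze^{\ii\omega\Delta}|^2}\log\big(1-|g_\Delta(e^{-\ii\omega\Delta})|^2\big)d\omega.
$$
The kernel is uniformly $O(1/(1+\omega^2))$ and converges to $2s/(s^2+\omega^2)$. Dominated convergence gives $\psi_\Delta(e^{-s\Delta})\to\psi_*(s)\in(0,1)$. Since $|\psi_\Delta|\le1$, Vitali's theorem extends the convergence to $\re s>0$. This proves part 2.

\textbf{Step 3/3:} Being uniformly bounded, the boundary values $\psi_\Delta(e^{-\ii\omega\Delta})$ converge weakly-$*$ to $\psi_*(\ii\omega)$. Their moduli converge pointwise to $|\psi_*(\ii\omega)|$, so the convergence holds in $L^2_{\rm loc}(d\omega)$. Symmetry gives
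$$
\hat q_i=\frac{\sigma_u}\sigma\,\frac{\psi_\Delta}{g_\Delta}(L)\Big(\eps_i-\frac\eps M\Big)+\frac{\hat y-u}M.
$$
The variables $\eps_{i,n}-\eps_n/M$ are independent of $(\eps,u)$ and have variance $\eta\sigma^2/M^2$ and pairwise correlation $-\frac1{M-1}$.

Together with \eqref{yrep}, this expresses each covariance in part 3 as an integral over $|\omega|\le\pi/\Delta$. The filters $\psi_\Delta$, $g_\Delta$, and $\psi_\Delta/g_\Delta$ are uniformly bounded by \eqref{dom}, and they converge in $L^2_{\rm loc}$. Accumulating orders over a fixed time interval, or applying $\Phi$, contributes a factor that, after scaling by $\Delta$, converges pointwise and is uniformly $O(1/(1+|\omega|))$. Each integrand contains two such factors. The covariances therefore converge to those of \eqref{limit1}--\eqref{limit2}. Since all variables are centered and jointly Gaussian, part 3 follows.
\end{proof}

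\begin{proof}[Proof of Theorem \ref{thm_limit}]
We begin with part 2. For $\theta\ge1$ and $a>0$, the function $c+\log\big(1+\sqrt{a/(s+\kappa)}\big)$ has the form \eqref{lstar} with $\xi(x)=\frac1\pi\arctan\sqrt{a/(x-\kappa)}$. It satisfies \eqref{obst} with equality for $K(x)=\theta(1+\frac a{x-\kappa})$. Lemma \ref{lem_comp} and \eqref{Ksand} now give \eqref{sandwich}.

For part 3, both bounds in \eqref{sandwich} converge to $1+1/\zeta$. By Vitali's theorem, $g_*\to\zeta/(1+\zeta)$ on $\C\setminus(-\infty,-\kappa]$. We also have $\re\ell_*(\ii\omega)\ge\ell_*(0)\kappa^2/(\kappa^2+\omega^2)$ and $\ell_*(0)\ge\log(1+\sqrt2)$, so we can pass to the limit in \eqref{psistar}. For $s=\ii\omega$, we have $\zeta^2+\bar\zeta^2=1$ and hence $(1+\zeta+\bar\zeta)^2=2|1+\zeta|^2$. Therefore,
$$
1-\Big|\frac\zeta{1+\zeta}\Big|^2=\frac{1+\zeta+\bar\zeta}{|1+\zeta|^2}=\frac{\sqrt2}{|1+\zeta|}.
$$
The function $\log(1+\zeta)$ is analytic for $\re s>-\kappa$ and grows logarithmically, so \eqref{psistar} returns $2^{1/4}(1+\zeta)^{-1/2}$. At $s=\kappa$, we have $\zeta=1$, which gives the limit of $\sE_*$.

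For part 1, \eqref{limit1} gives
\begin{align}\label{var}
\V[Q_i(t+h)-Q_i(t)]=\frac{\sigma_w^2}{\pi M^2}\int_\R\frac{1-\cos(\omega h)}{\omega^2}\,\Psi(\omega)\,d\omega,
\end{align}
where $\Psi$ is the bounded positive function
$$
\Psi(\omega):=\eta\big(|g_*(\ii\omega)|^{-2}-1\big)+\frac1{\tau_*}+1-\frac2{\sqrt{\tau_*}}\re g_*(\ii\omega).
$$
If $\rho>0$, then $g_*(\ii\omega)\to\theta^{-1/2}$ as $|\omega|\to\infty$. So $\Psi$ has a limit, which is at least $\eta(\theta-1)>0$, and \eqref{var} is asymptotic to $Ch$.

Let $\rho\le0$. Then $c=0$ and $\tau_*=1$, so
\begin{align}\label{Psi}
\Psi(\omega)=2(1+\eta)\re\ell_*(\ii\omega)+O\big(|\ell_*(\ii\omega)|^2\big).
\end{align}
Define $w(x):=2\xi(x)\re\ell_*(-x)$ for $x>\kappa$. By \eqref{obst} and \eqref{Ksand},
\begin{align}\label{wbound}
w(x)\le\xi(x)\log\theta+\xi(x)\log\Big(1+\frac{a_+}{x-\kappa}\Big).
\end{align}
The last term is integrable because $\int\xi(x)\frac{dx}x<\infty$, so $w^+$ is integrable. Letting $z'\to-\infty$ in \eqref{square} and using monotone convergence, we get
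$$
\ell_*(s)^2=\int_\kappa^\infty\frac{w(x)}{x+s}\,dx,\qquad s>0.
$$
We multiply by $s$ and let $s\to\infty$. This shows that $w$ is integrable and that $C_1:=\int w(x)dx=\lim_{s\to\infty}s\,\ell_*(s)^2\ge0$.

If $\rho<0$, then $\log\theta<0$, and \eqref{wbound} gives $\int\xi(x)dx<\infty$. Hence $\ell_*(\ii\omega)=O(1/|\omega|)$ and $\int_\R\re\ell_*(\ii\omega)d\omega=\pi\int\xi(x)dx<\infty$. By \eqref{Psi}, $\Psi$ is integrable, and \eqref{var} is asymptotic to $Ch^2$.

If $\rho=0$, then \eqref{sandwich} gives $C_1\ge2\kappa$. The formula for $\ell_*^2$ extends analytically, and dominated convergence yields $\ii\omega\,\ell_*(\ii\omega)^2\to C_1$ as $|\omega|\to\infty$. Because $\re\ell_*(\ii\omega)>0$, we obtain $\re\ell_*(\ii\omega)\sim\sqrt{C_1/(2|\omega|)}$. By \eqref{Psi}, $\Psi(\omega)$ is asymptotic to a positive multiple of $|\omega|^{-1/2}$. Substituting $\omega\mapsto\omega/h$ shows that \eqref{var} is asymptotic to $Ch^{3/2}$.
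\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Aronszajn, N., and W. F. Donoghue (1956): On exponential representations of analytic functions in the upper half-plane with positive imaginary part. \emph{Journal d'Analyse Math\'ematique} 5, 321--388.

Babichenko, S. (2026): Forecasting and manipulating the forecasts of others. arXiv:2603.12140.

Back, K., C. H. Cao, and G. A. Willard (2000): Imperfect competition among informed traders. \emph{Journal of Finance} 55, 2117--2155.

Back, K., and H. Pedersen (1998): Long-lived information and intraday patterns. \emph{Journal of Financial Markets} 1, 385--402.

Bernhardt, D., and J. Miao (2004): Informed trading when information becomes stale. \emph{Journal of Finance} 59, 339--390.

Bernhardt, D., P. Seiler, and B. Taub (2010): Speculative dynamics. \emph{Economic Theory} 44, 1--52.

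Caldentey, R., and E. Stacchetti (2010): Insider trading with a random deadline. \emph{Econometrica} 78, 245--283.

Chau, M., and D. Vayanos (2008): Strong-form efficiency with monopolistic insiders. \emph{Review of Financial Studies} 21, 2275--2306.

Choi, J. H., and K. Larsen (2026): Existence and convergence of discrete-time Kyle models with multiple insiders. arXiv:2607.15057.

Dragnev, P. D., and E. B. Saff (1997): Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \emph{Journal d'Analyse Math\'ematique} 72, 223--259.

Duren, P. L. (1970): \emph{Theory of $H^p$ Spaces}. Academic Press.

Foster, F. D., and S. Viswanathan (1996): Strategic trading when agents forecast the forecasts of others. \emph{Journal of Finance} 51, 1437--1478.

Gatheral, J. (2010): No-dynamic-arbitrage and market impact. \emph{Quantitative Finance} 10, 749--759.

Hartman, P., and G. Stampacchia (1966): On some non-linear elliptic differential-functional equations. \emph{Acta Mathematica} 115, 271--310.

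Holden, C. W., and A. Subrahmanyam (1992): Long-lived private information and imperfect competition. \emph{Journal of Finance} 47, 247--270.

Huberman, G., and W. Stanzl (2004): Price manipulation and quasi-arbitrage. \emph{Econometrica} 72, 1247--1275.

Kyle, A. S. (1985): Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1335.

Li, S. (2013): Imperfect competition, long lived private information, and the implications for the competition of high frequency trading. Working paper.

Seiler, P., and B. Taub (2008): The dynamics of strategic information flows in stock markets. \emph{Finance and Stochastics} 12, 43--82.

\endgroup
\end{document}
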